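\documentclass{article}

\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Uniqueness and Multiplicity of Steady States\\ for the Dead Oil Isotherm Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the steady dead oil system in a homogeneous medium, with saturation and pressure prescribed on part of the boundary and no flux through the rest. The coefficients are smooth, and the saturation stays in a range where the system is nondegenerate and the curve traced by the two mobilities is regular. We prove that uniqueness holds for all domains and all data if and only if this curve is straight. For every other law we construct planar reservoirs, with one impermeable inclusion and $O(m)$ small wells, that have at least $2^m$ steady states. At least $2^{m-1}$ of them are exponentially stable. For Corey laws with exponents greater than one, $8m$ wells suffice.
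\end{abstract}

\section{Introduction}

This paper concerns the steady dead oil isotherm system
\begin{equation}
\label{P}
\begin{cases}
-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right) & \text{in }\Omega,\\
-\dv\left(d(u)\nabla p\right)=f & \text{in }\Omega,\\
u=u_D,\quad p=p_D & \text{on }\Gamma_D,\\
\partial_n u=\partial_n p=0 & \text{on }\Gamma_N=\partial\Omega\setminus\Gamma_D .
\end{cases}
\end{equation}
It describes the flow of incompressible oil and water through a homogeneous porous rock. Here $u$ is the oil saturation, $p$ is the global pressure, $g$ and $d-g$ are the mobilities of oil and water, and $\varphi$ accounts for capillarity. The set $\Gamma_D$ represents the wells, and $\Gamma_N$ is impermeable. Solutions of \eqref{P} are the equilibria of
\begin{equation}
\label{E}
\partial_t u-\Delta\varphi(u)=\dv\left(g(u)\nabla p\right),\qquad
-\dv\left(d(u)\nabla p\right)=f,
\end{equation}
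with the same boundary conditions.

Sidi Ammi, Malinowska and Torres \cite{SMT} studied the optimal control of \eqref{P} with a view to choosing the sites of wells. They pass from \eqref{E} to \eqref{P} on the ground that the saturation relaxes quickly. To plan a field in this way, one needs the controls to determine the state to which the reservoir relaxes. They determine the steady state in the setting of \cite{SMT}, where $g>0$, $\Gamma_D=\partial\Omega$ and $u_D=p_D=0$. Indeed, $\theta=p+\int_0^u\varphi'/g$ then solves $\dv(g\nabla\theta)=0$ with zero boundary values. Hence $\theta=0$, and the second equation becomes Poisson's equation $\Delta\int_0^u d\,\varphi'/g=f$. But the oil flux $-g\nabla\theta$ vanishes identically in that setting. We ask whether the wells determine the steady state when the oil moves.

The answer depends only on the \emph{mobility curve} $u\mapsto(d(u),g(u))$. Under the nondegeneracy hypotheses (H1) and (H2) below, uniqueness holds for all domains and data if and only if this curve lies on a straight line. If it bends, however slightly, then there are planar reservoirs, with $f=0$ and constant data on each well, whose number of stable steady states is exponential in the number of wells. These states give different oil fractions at the production wells. The reservoirs are specially built: they have one impermeable inclusion, a narrow channel, very small wells and large pressure differences.

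Existence and regularity for two-phase flow, and conditional uniqueness for \eqref{E}, are treated in \cite{AD,AKM,Chen,GMT}. Stabilization as $t\to\infty$ is studied in \cite{ADD}, and in \cite{Kh}, where solutions of the filtration equation converge to a unique steady solution. Cimatti \cite{Ci} obtains uniqueness for certain related systems with constant data on two parts of the boundary. The closest work we know is that of Geddes, Storey, Gardner and Carr \cite{GSGC}; see also \cite{KSG}. They found bistability in a three-node network of pipes carrying two miscible fluids of sufficiently different viscosities, and our network equations \eqref{net} are of the same kind as theirs. We know of no earlier proof of multiplicity for \eqref{P} with standard mobilities, and of no characterization of the laws for which uniqueness holds.

Our main device is a chain of injector--producer pairs which turns an arbitrarily small curvature of the mobility curve into an arbitrarily large gain in flow rate. We join $m$ such chains in a ring. The steady states are then coded by binary words, as in the anti-integrable limit of Aubry and Abramovici \cite{AA}. We transfer them to a planar domain by conformal invariance (cf.\ \cite{Ba}) and a thin-domain argument (cf.\ \cite{Ko} for scalar equations). Stability rests on Kato's inequality \cite{Ka}.

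Section~\ref{sec:2} contains the hypotheses and two known lemmas. Section~\ref{sec:3} proves uniqueness for straight mobility curves and multiplicity for all others. Section~\ref{sec:4} proves stability, and Section~\ref{sec:5} says what remains open.

\section{Preliminaries}
\label{sec:2}

Let $I$ be an open interval and $\varphi,d,g\in C^\infty(I)$. Put $k=(d,g)$ and $b=g/d$. We always assume (H1) and (H2), and assume (H3) where stated.
\begin{description}
\item[(H1)] $\varphi'>0$ and $d>0$ on $I$.
\item[(H2)] $k'\neq0$ on $I$.
\item[(H3)] $k(I)$ is not contained in a straight line.
\end{description}
Degeneracy at the ends of $I$ is allowed. All three hypotheses hold for the \emph{Corey laws}
\begin{equation}
\label{corey}
I=(0,1),\qquad g=c_o u^{n_o},\qquad d-g=c_w(1-u)^{n_w},
\end{equation}
with $c_o,c_w>0$, $n_o,n_w>1$ and any smooth $\varphi$ with $\varphi'>0$.

The set $\Omega$ is a bounded connected Lipschitz domain, and $\Gamma_D$ has positive surface measure. Let $V=\{\psi\in H^1(\Omega):\psi|_{\Gamma_D}=0\}$ and $f\in V'$. We use $w=\varphi(u)$ as the unknown. Thus we regard $d,g,b,k$ as functions of $w$, and write $I$ again for $\varphi(I)$. A \emph{solution} of \eqref{P} is a pair $U=(w,p)\in H^1(\Omega)^2$, with the prescribed traces on $\Gamma_D$ and with $w$ valued in a compact subset of $I$, such that
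\begin{equation}
\label{weak}
\int_\Omega(\nabla w+g\nabla p)\cdot\nabla\psi=0,\qquad
\int_\Omega d\,\nabla p\cdot\nabla\psi=f(\psi)\qquad(\psi\in V).
\end{equation}
For $f=0$ and regular $U$ the equations read
\begin{equation}
\label{Q}
\Delta U=Q(U):=-\left(d\,b',\ d'/d\right)\,\nabla w\cdot\nabla p .
\end{equation}
In the plane they are invariant under conformal changes of the metric.

A \emph{configuration with $N$ wells} is an instance of \eqref{P} of the following kind. The domain is an open disc in $\mathbb R^2$ from which $N+1$ disjoint closed discs inside it are removed. The outer circle and one inner circle form $\Gamma_N$. The data $u_D,p_D$ are constant on each of the other $N$ circles, and $f=0$. For such a configuration let
\[
\mathcal D=\{y\in W^2_4(\Omega): y|_{\Gamma_D}=0,\ \partial_ny|_{\Gamma_N}=0\}.
\]
A smooth steady state $u_*$ is \emph{exponentially stable} if there are $c,C>0$ such that, whenever $u(0)-u_*$ is small in $\mathcal D$, the solution of \eqref{E} is global and
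$\|u(t)-u_*\|_{\mathcal D}\le Ce^{-ct}\|u(0)-u_*\|_{\mathcal D}$.

We write $\|\cdot\|_r$ for $L^r$ norms. The positive constants $c,C$ may change from line to line.

\begin{lemma}[{\cite[Theorem 9.1.2]{Lu}}]
\label{lunardi}
Let the Banach space $\mathcal D$ be continuously and densely embedded in a Banach space $Y$. Let $\mathcal F$ be a $C^2$ map from a neighbourhood of $0$ in $\mathcal D$ to $Y$, with $\mathcal F(0)=0$. Suppose that $\mathcal F'(0)$ is sectorial in $Y$ with domain $\mathcal D$, and that its spectrum lies in $\{\re\zeta\le-c_0\}$ for some $c_0>0$. Then solutions of $dy/dt=\mathcal F(y)$ with $\|y(0)\|_{\mathcal D}$ small are global and satisfy $\|y(t)\|_{\mathcal D}\le Ce^{-ct}\|y(0)\|_{\mathcal D}$.
\end{lemma}

\begin{lemma}[{Koebe, see \cite[Chapter 2]{Du}}]
\label{koebe}
The univalent functions $\chi$ on the unit disc with $\chi(0)=0$ and $\chi'(0)=1$ form a compact family for locally uniform convergence. The image of each of them contains the disc of radius $1/4$ about $0$.
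\end{lemma}

\section{Uniqueness and Multiplicity of Steady States}
\label{sec:3}

\subsection{Uniqueness}

For a straight mobility curve the system reduces to one equation, to which a classical logarithmic test function applies (cf.\ \cite[Theorem 10.7]{GT}).

\begin{theorem}
\label{thm:uniq}
Assume (H1), and suppose that $k(I)$ lies on a straight line. Then \eqref{P} has at most one solution, in any dimension and for any data.
\end{theorem}

\begin{proof}
Let $c_1d+c_2g=c_3$ with $(c_1,c_2)\ne0$, and let $(w_1,p_1)$, $(w_2,p_2)$ be solutions. By \eqref{weak}, $H=c_2w_i+c_3p_i$ satisfies $\int\nabla H\cdot\nabla\psi=c_1f(\psi)$, so $H$ does not depend on $i$. If $c_3=0$, then $c_2\neq0$. Hence $w_1=w_2$, and the second equation gives $p_1=p_2$.

Otherwise take $c_3=1$ and substitute $p_i=H-c_2w_i$. We use the first equation if $c_2=0$ and the second if $c_2\ne0$. In both cases
$\int(\nabla\Psi_1(w_i)+\Psi_2(w_i)\nabla H)\cdot\nabla\psi$ is independent of $i$, for smooth $\Psi_1,\Psi_2$ with $\Psi_1'>0$. Thus $z=\Psi_1(w_1)-\Psi_1(w_2)\in V$ satisfies
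\[
\int\nabla z\cdot\nabla\psi\le C\int|z|\,|\nabla H|\,|\nabla\psi| .
\]
The choice $\psi=1/\delta-1/\max(z,\delta)$ gives $\|\nabla\log\max(z/\delta,1)\|_2\le C\|\nabla H\|_2$. Poincar\'e's inequality and $\delta\to0$ yield $z\le0$. By symmetry $w_1=w_2$, and then $p_1=p_2$.
\end{proof}

\subsection{Multiplicity}

The next theorem shows that no other law has this property.

\begin{theorem}
\label{thm:mult}
Assume (H1)--(H3). There is an integer $N_0$ such that, for every $m\ge1$, some configuration with $N_0m$ wells has at least $2^m$ smooth solutions.

More precisely, there are $m$ production wells and a number $b_0$ with the following property. For every subset of these wells there is a solution whose ratio of oil rate to total rate is larger than $b_0$ on the subset and smaller than $b_0$ on its complement.

For the Corey laws \eqref{corey} one can take $N_0=8$.
\end{theorem}

The theorem applies to any subinterval of $I$ on which (H3) holds. So a small oscillation of the saturation does not restore uniqueness. Cylinders over $\Omega$ with impermeable ends give multiplicity in higher dimensions.

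The proof occupies the next three subsections. It uses three parameters, chosen in this order: $\eta$ small, $\lambda$ large and $L$ large.

\subsection{A Network without Capillarity}

By (H2) and (H3), $\det(k',k'')\neq0$ on some subinterval, and $b$ cannot be constant there. We shrink $I$ so that $\det(k',k'')$ and $b'$ do not vanish. Since $f=0$, we may replace $(g,p)$ by $(-g,-p)$, and so we assume $b'>0$. Then $\det(k,k')=d^2b'>0$. For $a\in I$ define a linear form $\Lambda_a$ on $\mathbb R^2$ and a function $\mu$ by
\[
\Lambda_ak(a)=1,\qquad \Lambda_ak'(a)=0,\qquad \mu(a,w)=\Lambda_ak(w).
\]
Note that $\Lambda_ak''(a)\ne0$. After shrinking $I$ again, the functions $\mu(a,\cdot)$ are positive and are all strictly convex or all strictly concave, with extremal value $1$ at $a$.

We can therefore choose points $\gamma<w_-<\alpha<w_+<\beta$ of $I$, close together, and compact intervals $J_-\subset(\gamma,\alpha)$ and $J_+\subset(\alpha,\beta)$ with $w_\pm$ in their interiors, such that $h=\mu(\alpha,\cdot)$ satisfies
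\begin{equation}
\label{fold}
h(w_-)=h(w_+)=:h_0,\qquad h'(a)\,h'(a')<0\quad\text{for }a\in J_-,\ a'\in J_+,
\end{equation}
and such that one of the following cases occurs:
\begin{enumerate}
\item[(i)] $\mu(\alpha,\beta)>1$ and $\mu(\beta,\alpha)>1$;
\item[(ii)] $\mu(\alpha,\beta),\mu(\beta,\alpha)\in(0,1)$, and $|d'|\,(b(\beta)-b(\alpha))<d\,b'$ at $\alpha$ and at $\beta$.
\end{enumerate}
From now on we use only these properties and $b'>0$.

Put $J=J_-\cup J_+$, $a_0=\max_Jd/d(\gamma)$ and
\[
X(w)=a_0\,\frac{d(\gamma)\,(b(w)-b(\gamma))}{d(\beta)\,(b(\beta)-b(w))} .
\]
Then $X>0$ and $X'>0$ on $J$. Let $n\ge3$ be odd. For $1\le i\le n$ put $\bar w_i=\alpha$ if $i=1$ or $i$ is even, and $\bar w_i=\beta$ otherwise. The \emph{gain} is
\[
G=\prod_{i=2}^{n-1}\mu(\bar w_{i+1},\bar w_i)\ \text{ in case (i)},\qquad
G=\prod_{i=2}^{n-1}\mu(\bar w_i,\bar w_{i+1})^{-1}\ \text{ in case (ii)}.
\]
It tends to infinity with $n$. We fix $n$, independently of $m$, so that
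\begin{equation}
\label{gain}
h_0+X(J)/G\subset h(J_-)\cap h(J_+),\qquad 2\max_JX'\le G\min_J|h'| .
\end{equation}

We now define an oriented metric graph $\mathcal G$. It contains a cycle with \emph{nodes} $v_i^s$, where $0\le i\le n$ and $s\in\mathbb Z/m\mathbb Z$. The edge $e_i^s$ joins $v_i^s$ to $v_{i+1}^s$, with $v_{n+1}^s=v_0^{s+1}$. We call $s$ the \emph{stage}, often omit it, and write $v_*=v_0^1$. The edge $e_0$ has length $1$, and $e_1,\dots,e_n$ have length $\eta$. The edges $e_0$ and $e_n$ point forward, from $v_i$ to $v_{i+1}$, and $e_1$ points backward. The edges $e_2,\dots,e_{n-1}$ point forward in case (i) and backward in case (ii).

Each node has two further edges. The \emph{injector} points to the node and the \emph{producer} points away from it. Their free ends are the \emph{wells}. Their lengths, and the values of $(w,p)$ at the wells, are as follows:
\[
\begin{array}{c|cc|cc}
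 &\multicolumn{2}{c|}{\text{injector}}&\multicolumn{2}{c}{\text{producer}}\\
\text{node}&\text{length}&(w,p)&\text{length}&(w,p)\\ \hline
v_0&1&(\gamma,\ a_0)&\eta&(\alpha,\ 0)\\
v_i,\ 1\le i\le n&1&(\bar w_i,\ \bar p_i+A_i/\eta+a_i)&1&(\alpha,\ \bar p_i-B_i/\eta)
\end{array}
\]
Here $\bar p_1=-1$ and all other $\bar p_i$ are $0$. Also $A_2=B_1=2$, and all other $A_i,B_i$ equal $1$. The real numbers $a_1,\dots,a_n$ are chosen below. There are $2(n+1)m$ wells.

An edge $e$ of length $l_e$ runs from $e^-$ to $e^+$. Given values $(w_v,p_v)$ at the nodes, we define the current $j_e$ and the net inflow $\mathcal N_v\in\mathbb R^2$ of total fluid and of oil by
\begin{equation}
\label{net}
j_e=\frac{p_{e^-}-p_{e^+}}{l_e},\qquad
\mathcal N_v=\sum_{e^+=v}j_e\,k(w_{e^-})-\sum_{e^-=v}j_e\,k(w_v).
\end{equation}
Let $\mathbf e$ be the vector equal to $(0,1)$ at $v_*$ and to $0$ at the other nodes. At a zero of $\mathcal N$ with invertible Jacobian, we denote by $\sigma$ the $w_{v_*}$-component of $(D\mathcal N)^{-1}\mathbf e$. Its sign will be used for stability.

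The design is as follows. The node $v_0$ converts the current it receives into a saturation $w$. The edge $e_0$ carries this mixture at a fixed current to $v_1$, which converts it into the current $h(w)$. The edge $e_1$ restores the pressure lost along $e_0$. The remaining nodes multiply variations of the current by $G$ and pass them to the next stage.

\begin{lemma}
\label{lem:net}
One can choose $a_1,\dots,a_n$ so that the following holds for small $\eta$. For each $\varepsilon\in\{+,-\}^m$ the map $\mathcal N$ has a zero at which all $j_e>0$, the Jacobian is invertible, and $w_{v_0^s}-\alpha$ has sign $\varepsilon_s$ for every $s$. For $2^{m-1}$ of the words $\varepsilon$ one has $\sigma<0$.
\end{lemma}

\begin{proof}
In each stage we use the variables $w=w_{v_0}$, $z=p_{v_0}/\eta$ and
\[
r_i=\frac{w_{v_i}-\bar w_i}{\eta},\qquad
y_i=\frac{(p_{v_i}-\bar p_i)-(p_{v_{i+1}}-\bar p_{i+1})}{\eta}\qquad(1\le i\le n).
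\]
This affine change of variables is invertible, because the edges of length $\eta$ join each node to a well by a unique path. On bounded sets of the new variables, $p_{v_i}=\bar p_i+O(\eta)$. The current in the forward direction is $1+O(\eta)$ on $e_0$, $y_1-1/\eta$ on $e_1$, and $y_i$ on $e_i$ for $i\ge2$.

For $i\ge1$, let $\hat w_i$ be the value $\bar w$ at the upstream end of $e_i$. Thus $\hat w_1=\alpha$ and $\hat w_n=\beta$. The terms of order $1/\eta$ in \eqref{net} cancel, so $\mathcal N$ extends smoothly to $\eta=0$. Its components there, at $v_1$, at $v_i$ with $2\le i\le n$, and at $v_0^{s+1}$, are
\begin{gather}
k(w)+(a_1-y_1)k(\alpha)+(r_2-2r_1)k'(\alpha),\label{n1}\\
y_{i-1}k(\hat w_{i-1})-y_ik(\hat w_i)+a_ik(\bar w_i)-A_ir_ik'(\bar w_i),\label{n2}\\
y_n^s\,k(\beta)+a_0k(\gamma)-(1+z^{s+1})k(w^{s+1}).\label{n3}
\end{gather}
Set them equal to zero. Applying $\Lambda_{\bar w_i}$ to \eqref{n1} and \eqref{n2} gives
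\[
y_1=h(w)+a_1,\qquad
\mu(\bar w_i,\hat w_i)\,y_i=\mu(\bar w_i,\hat w_{i-1})\,y_{i-1}+a_i .
\]
The remaining components of these equations determine $r_1,\dots,r_n$ uniquely. Hence $y_i=Y_i+G_i(h(w)-h_0)$. The numbers $G_i$ do not depend on $a_1,\dots,a_n$, while $Y_1,\dots,Y_n$ can be prescribed freely by choosing $a_1,\dots,a_n$. Since $\mu(\bar w_2,\hat w_1)=\mu(\bar w_n,\hat w_n)=1$,
\[
G_n=\prod_{i=2}^{n-1}\frac{\mu(\bar w_{i+1},\hat w_i)}{\mu(\bar w_i,\hat w_i)}=G .
\]
Take $Y_1=Y_n=0$. For $2\le i<n$ take $Y_i$ so that, for all $w\in J$, $y_i>0$ in case (i) and $y_i<0$ in case (ii).

For $w^{s+1}\in J$, the vanishing of \eqref{n3} means that $y_n^s=X(w^{s+1})$ and
$(1+z^{s+1})d(w^{s+1})=y_n^sd(\beta)+a_0d(\gamma)$. In particular $y_n^s>0$ and $z^{s+1}>0$. The whole system thus reduces to
\begin{equation}
\label{loop}
h(w^s)=h_0+X(w^{s+1})/G,\qquad s\in\mathbb Z/m\mathbb Z .
\end{equation}
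Invert $h$ on $J_{\varepsilon_s}$. By \eqref{gain}, this turns \eqref{loop} into the fixed point equation of a contraction of $\prod_sJ_{\varepsilon_s}$ in the maximum norm. We obtain a zero for each $\varepsilon$.

The same elimination reduces the homogeneous linearized system to
$X'(w^{s+1})\,\delta w^{s+1}=Gh'(w^s)\,\delta w^s$. The number
\[
\Pi=\prod_s\frac{Gh'(w^s)}{X'(w^s)}
\]
satisfies $|\Pi|\ge2$, so the Jacobian is invertible. With right-hand side $\mathbf e$, only the equation at $v_*$ changes, and the others give $\delta y_n^m=\Pi X'(w^1)\,\delta w^1$. Apply the form $(x_1,x_2)\mapsto x_2-b(w^1)x_1$ to the linearization of \eqref{n3} at $v_*$. This gives
\[
d(\beta)\,\bigl(b(\beta)-b(w^1)\bigr)\,\bigl(\delta y_n^m-X'(w^1)\,\delta w^1\bigr)=1 .
\]
So $\sigma=\delta w^1$ has the sign of $\Pi-1$. By \eqref{fold}, $\Pi$ is negative for half of the words.

The implicit function theorem continues these zeros smoothly to small $\eta>0$ in the variables $(w,z,r,y)$. All the strict inequalities persist.
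\end{proof}

\subsection{Restoring Capillarity}

Let $t\in[0,l_e]$ be arc length from $e^-$ to $e^+$, and denote $d/dt$ by a dot. For a pair $Z=(w,p)$ on an edge, the total flux and the oil flux form the vector $-(d\dot p,\ \dot w+g\dot p)$. A \emph{solution on $\mathcal G$} is a continuous pair $Z$ whose flux vector is constant on each edge and conserved at each node. The flux is an invertible linear function of $\dot Z$ for fixed $w$, so this is equivalent to
\begin{equation}
\label{graph}
\ddot Z=Q(Z)\ \text{ on each edge},\qquad \sum_{e\ni v}\partial_eZ(v)=0\ \text{ at each node}.
\end{equation}
Here $\partial_e$ is the derivative in the direction away from $v$.

\begin{lemma}
\label{lem:cap}
Fix a zero from Lemma~\ref{lem:net}, and multiply all well pressures by $\lambda$. For large $\lambda$ there is a solution $Z^0=(w,p)$ on $\mathcal G$ with these well data and the following properties.
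\begin{enumerate}
\item[(a)] As $\lambda\to\infty$, the values $(w_v,p_v/\lambda)$ tend to the given zero, and the flux vector on $e$, divided by $\lambda$, tends to $j_ek(w_{e^-})$. On each edge $w$ is monotone and $|w(t)-w(0)|\le Ce^{-c\lambda(l_e-t)}$.
\item[(b)] There are numbers $\sigma_\lambda\to\sigma$ with the following property. Let $(\omega,P)$ be continuous, vanish at the wells, and solve the linearized equations on each edge. Suppose that its linearized net inflow is $\lambda\vartheta\,\mathbf e$, with $\vartheta\in\mathbb C$. Then $\omega(v_*)=\sigma_\lambda\vartheta$. If $\vartheta=0$, then $(\omega,P)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first solve the equations on one edge, with end values $(w_{e^\pm},\lambda p_{e^\pm})$, where $(w_{e^\pm},p_{e^\pm})$ are near the given ones. We seek the flux in the form $\lambda q\,(1,b(a))$ with $q>0$. The equations are then $-d\dot p=\lambda q$ and $\dot w=\lambda q(b(w)-b(a))$. In terms of $x=p-\lambda p_{e^+}$ they say that $w=W(x)$, where
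\[
\frac{dW}{dx}=-d(W)\bigl(b(W)-b(a)\bigr),\qquad W(0)=w_{e^+}.
\]
The conditions at $e^-$ become
\begin{equation}
\label{ends}
W(\lambda l_ej_e)=w_{e^-},\qquad q=\frac1{\lambda l_e}\int_0^{\lambda l_ej_e}d(W(x))\,dx .
\end{equation}
Since $b'>0$, the function $W$ is monotone and $W-a=O(e^{-cx})$. By the variational equation, the first derivatives of $W-a$ with respect to $x$, $a$ and $w_{e^+}$ are also $O(e^{-cx})$, locally uniformly in the parameters. Hence \eqref{ends} has a solution with $a=w_{e^-}+o(1)$ and $q=j_ed(w_{e^-})+o(1)$. It is smooth in $(w_{e^\pm},p_{e^\pm})$, and the errors tend to zero in $C^1$.

Let $\mathcal N_\lambda$ be the net inflow of these edge solutions, divided by $\lambda$. We have shown that $\mathcal N_\lambda\to\mathcal N$ in $C^1$ near the given zero. So $\mathcal N_\lambda$ has a zero converging to it, with invertible Jacobian. This proves (a).

The solutions of the linearized equations on an edge form a space of dimension four. The derivatives of our edge solution with respect to its four end values are independent, so they span this space. Thus a linearized solution is determined by its end values. Its net inflow is $\lambda D\mathcal N_\lambda$ applied to $(\omega_v,P_v/\lambda)$, and (b) follows.
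\end{proof}

From now on $\lambda q_e$ denotes the total flux of $Z^0$ on $e$.

\subsection{The Planar Reservoir}

Fix $\eta$ and $\lambda$. The constants in this subsection do not depend on $L$. Let $T=\sum(Ll_e+4)$, summed over the edges of the cycle, and put
\[
S=\{\xi\in\mathbb C/T\mathbb Z:|\operatorname{Im}\xi|<\pi\},\qquad
\Phi(\xi)=\frac\pi T\cot\frac{\pi(\xi-4i)}T .
\]
The map $\Phi$ is a M\"obius function of $e^{2\pi i\xi/T}$, with its pole outside $\overline S$. So it maps $S$ conformally onto the region between two nested circles. Moreover,
\begin{equation}
\label{phi}
c\le(1+|\re\xi|)^2\,|\Phi'(\xi)|\le C\qquad(\xi\in S,\ |\re\xi|\le T/2).
\end{equation}

Following the cycle, cut $S$ into rectangles of length $4$ for the nodes and of length $Ll_e$ for the edges. Centre the rectangle of $v_*$ at $0$. If the rectangle of $v$ has centre $\xi_v$, assign the two points $\xi_e=\xi_v\pm i\pi/2$ to the injector and the producer of $v$. Put $\chi_e=(\Phi-\Phi(\xi_e))/\Phi'(\xi_e)$. By Lemma~\ref{koebe}, the set $\{|\chi_e|<1/4\}$ lies in the unit disc about $\xi_e$. Let $\Sigma$ be $S$ with the sets $\{|\chi_e|\le e^{-Ll_e}/8\}$ removed. Their images under $\Phi$ are round discs. Hence $\Omega=\Phi(\Sigma)$, with the well data of Lemma~\ref{lem:cap}, is a configuration with $2(n+1)m$ wells.

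We identify $\Omega$ with $\Sigma$ and give it a conformal metric. The metric equals $|d\chi_e|/|\chi_e|$ where $|\chi_e|\le1/6$, equals $|d\xi|$ outside the sets $\{|\chi_e|<1/5\}$, and is interpolated by a fixed cutoff function of $|\chi_e|$. Norms, gradients and integrals now refer to this metric.

Each edge $e$ then corresponds to a flat \emph{tube} of length $Ll_e$, with axial coordinate $Lt$. Its cross-section is a segment or a circle, of length $2\pi$ in both cases. What remains of the rectangle of a node is its \emph{junction}. A \emph{cell} is a junction or a piece of a tube of unit length. By Lemma~\ref{koebe} the junctions range in a compact family of smooth geometries. So the Poincar\'e, trace and local elliptic estimates hold on cells with uniform constants. Integrating along the tubes from a well, we also get
\begin{equation}
\label{poinc}
\|\psi\|_{L^2(\text{cell})}\le CL^{1/2}\|\nabla\psi\|_2\qquad(\psi\in V).
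\end{equation}
For a function $\psi$ on $\Sigma$, let $\langle\psi\rangle$ be its cross-sectional average, viewed as a function on the edges of $\mathcal G$. For a continuous function $Z$ on $\mathcal G$, let $\widetilde Z$ be equal to $Z(t)$ on the tubes and to $Z(v)$ on the junction of $v$.

\begin{lemma}
\label{lem:glue}
For large $L$ this configuration has a smooth solution $U_L$ such that, as $L\to\infty$,
\begin{equation}
\label{conv}
\|U_L-\widetilde{Z^0}\|_\infty\to0,\qquad
L\|\nabla(U_L-\widetilde{Z^0})\|_2^2\to0,\qquad
\|\nabla U_L\|_\infty\le C/L .
\end{equation}
\end{lemma}

\begin{proof}
Consider the continuous pairs $Z$ on $\mathcal G$ that are of class $W^2_1$ on each edge and satisfy the well conditions and the node conditions in \eqref{graph}. The map $Z\mapsto\ddot Z-Q(Z)\in L^1(\mathcal G)^2$ is $C^1$ near $Z^0$. Its derivative at $Z^0$ is a compact perturbation of the isomorphism $Z\mapsto\ddot Z$, and is injective by Lemma~\ref{lem:cap}(b). So the map has a $C^1$ local inverse, defined and Lipschitz on a closed ball of some radius $\delta$ about $0$.

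Let
\[
\mathcal E=\{E\in L^2(\Sigma)^2:\ \|E\|_\infty\le L^{1/2},\ \|E\|_1\le\delta L\}.
\]
Given $E\in\mathcal E$, let $Z$ be the solution of $\ddot Z=Q(Z)+\langle E\rangle$ given by the local inverse. It is bounded in $C^1$ on each edge. Then let $U$ solve the linear problem
\[
\Delta U=F:=Q(\widetilde Z)+L^{-2}E
\]
with the boundary conditions of the configuration. We have $\|F\|_\infty\le CL^{-3/2}$, and $\Delta\widetilde Z=\langle F\rangle$ on the tubes. Integration by parts gives, for $\psi\in V$,
\begin{multline*}
\int\nabla(U-\widetilde Z)\cdot\nabla\psi
=-\int_{\text{tubes}}(F-\langle F\rangle)(\psi-\langle\psi\rangle)
-\int_{\text{junctions}}F\psi\\
+\frac{2\pi}L\sum_v\sum_{e\ni v}\partial_eZ(v)\,\langle\psi\rangle_e(v).
\end{multline*}
Each of the three terms is at most $CL^{-1}\|\nabla\psi\|_2$. For the first, use Poincar\'e's inequality on cross-sections. For the second, use \eqref{poinc}. In the third, the node condition lets us subtract from $\psi$ its mean over the junction, and the trace inequality applies. Therefore
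\[
\|\nabla(U-\widetilde Z)\|_2\le C/L .
\]
In particular $\|\nabla U\|_{L^2(\text{cell})}\le C/L$. Local gradient estimates, with reflection at the flat boundary, give $\|\nabla U\|_\infty\le C/L$. With \eqref{poinc} this gives $\|U-\widetilde Z\|_\infty\le CL^{-1/2}$.

So $\mathcal TE=L^2(Q(U)-Q(\widetilde Z))$ is defined for large $L$, and
\[
|\mathcal TE|\le C\bigl(|U-\widetilde Z|+L|\nabla(U-\widetilde Z)|\bigr).
\]
It follows that $\|\mathcal TE\|_\infty\le C$ and $\|\mathcal TE\|_1\le CL^{1/2}$. Thus $\mathcal T$ maps the closed convex set $\mathcal E$ into itself when $L$ is large. For fixed $L$, the functions $U$ and $Z$ range in bounded subsets of $W^2_4(\Sigma)$ and of $W^2_\infty$ on the edges. Hence $\mathcal T$ is continuous and compact in $L^2$.

Schauder's theorem gives a fixed point. The corresponding $U_L=U$ solves \eqref{Q}, and is smooth by elliptic regularity. At the fixed point $\|\langle E\rangle\|_{L^1(\mathcal G)}\le CL^{-1/2}$. So $Z\to Z^0$ in $C^1$ on each edge, which proves \eqref{conv}.
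\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Take $N_0=2(n+1)$. There are finitely many words $\varepsilon$, so the same $\eta$, $\lambda$ and $L$ serve for all of them in Lemmas~\ref{lem:net}--\ref{lem:glue}. The flux vector of $U_L$ through a well equals its flux through every cross-section of the adjacent tube. Averaging along the tube and using \eqref{conv}, we see that this vector, multiplied by $L/2\pi$, tends to the flux of $Z^0$. By Lemma~\ref{lem:cap}(a), the oil fraction at the producer of $v_0^s$ is therefore as close as we wish to the value $b(w_{v_0^s})$ from Lemma~\ref{lem:net}. It lies on the side of $b_0=b(\alpha)$ prescribed by $\varepsilon_s$.

For the laws \eqref{corey} we do not shrink $I$. The function $\mu$ is unchanged by reparametrization, so we compute it in the variable $u$. With $k_o=g$ and $k_w=d-g$ we have $b'>0$ and
\[
\mu(a,u)=\frac{k_o'(a)\,k_w(u)-k_w'(a)\,k_o(u)}{k_o'(a)\,k_w(a)-k_w'(a)\,k_o(a)} .
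\]
This is strictly convex in $u$, with minimum $1$ at $u=a$. So we can arrange \eqref{fold}, and case (i) holds. Keep $\gamma$, $\alpha$ and $J_\pm$ fixed, take $n=3$, and let $\beta$ tend to the end $u=1$. Then $X$ and $X'$ stay bounded on $J$. On the other hand $G=\mu(\beta,\alpha)\to\infty$, because $k_w(1)=k_w'(1)=0<k_o'(1)$. Hence \eqref{gain} holds for a suitable $\beta$, and $N_0=8$.
\end{proof}

\section{Stability}
\label{sec:4}

We show that the multiplicity is visible in the evolution problem \eqref{E}.

\begin{theorem}
\label{thm:stab}
Assume (H1)--(H3). The configuration in Theorem~\ref{thm:mult} can be chosen, with the same $N_0$, so that at least $2^{m-1}$ of its steady states are exponentially stable.
\end{theorem}

By \eqref{phi}, almost all of the Euclidean area of $\Omega$ lies near the junction of $v_*$. Slow perturbations therefore store oil only at $v_*$, and they are governed by $\sigma$. Fast perturbations leave the saturation at $v_*$ unchanged. We treat these first.

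\subsection{Perturbations Vanishing at One Node}

Let $H^1_0(\mathcal G)$ consist of the continuous complex functions on $\mathcal G$ that are $H^1$ on each edge and vanish at the wells.

\begin{lemma}
\label{lem:open}
Let $\eta$ be small and then $\lambda$ large, and let $Z^0=(w,p)$ be as in Lemma~\ref{lem:cap}. Let $\omega,P\in H^1_0(\mathcal G)$ with $\omega(v_*)=0$. Suppose that
$\kappa=-\lambda^{-1}(d\dot P+d'\omega\dot p)$ is constant on each edge and conserved at each node. Suppose also that $\rho=|\omega|$ satisfies
\begin{equation}
\label{kato}
\int_{\mathcal G}(\lambda^{-1}\dot\rho-q\,b'\rho)\,\dot\psi\le\int_{\mathcal G}|\kappa|\,b'|\dot w|\,\psi
\qquad\text{for }0\le\psi\in H_0^1(\mathcal G).
\end{equation}
Then $\omega=0$.
\end{lemma}

\begin{proof}
\emph{Step 1: comparison on an edge.} Put $\Theta(t)=\int_0^tq_eb'(w)$ and
\begin{gather*}
F_e(t)=F_e(0)+|\kappa_e|\,|b(w(t))-b(w(0))|,\\
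\hat\rho(t)=\rho(l_e)e^{-\lambda(\Theta(l_e)-\Theta(t))}
+\lambda\int_t^{l_e}e^{-\lambda(\Theta(x)-\Theta(t))}F_e(x)\,dx .
\end{gather*}
The constant $F_e(0)$ is chosen so that $\hat\rho(0)=\rho(0)$. Then $q_eb'\hat\rho-\lambda^{-1}d\hat\rho/dt=F_e$, and $\dot F_e=|\kappa_e|b'|\dot w|$ because $w$ is monotone. The function $\phi=e^{-\lambda\Theta}(\rho-\hat\rho)$ vanishes at both ends of each edge, and \eqref{kato} becomes
\[
\lambda^{-1}\int_{\mathcal G}e^{\lambda\Theta}\dot\phi\,\dot\psi\le\sum_e\bigl[F_e\psi\bigr]_0^{l_e}.
\]
The choice $\psi=\max(\phi,0)$ gives $\rho\le\hat\rho$. Next take $\psi$ equal to $1$ at a node $v$ and to $0$ at all other vertices, with $e^{\lambda\Theta}\dot\psi$ constant on each edge. This gives
\[
\sum_{e^-=v}F_e(0)\le\sum_{e^+=v}F_e(l_e).
\]

\emph{Step 2: the limit $\lambda\to\infty$.} Fix $\eta$, and suppose that there are counterexamples for a sequence $\lambda\to\infty$. Since $\rho\le\hat\rho$, the numbers $\omega_v,\kappa_e$ are not all zero. Normalize the largest of their moduli to be $1$, and pass to a convergent subsequence. By Lemma~\ref{lem:cap}(a), $F_e(0)\to q_eb'(w_{e^-})|\omega_{e^-}|$, and $\hat\rho\to|\omega_{e^-}|$ boundedly on $[0,l_e)$. We also integrate $-\dot P/\lambda=\kappa/d-q\,d'\omega/d^2$ over each edge. This shows that $P(v)/\lambda$ is bounded, and we call $P_v$ its limit along a subsequence.

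We obtain numbers $(\omega_v,P_v,\kappa_e)$, not all zero. They have $\omega=P=0$ at the wells, $\omega_{v_*}=0$, and $\kappa$ conserved at the nodes. Moreover,
\begin{gather}
\Bigl|\kappa_e-d(w_{e^-})\frac{P_{e^-}-P_{e^+}}{l_e}\Bigr|\le j_e\,|d'(w_{e^-})|\,|\omega_{e^-}|,\label{ohm}\\
\sum_{e^-=v}q_eb'(w_v)|\omega_v|\le\sum_{e^+=v}\Bigl(q_eb'(w_{e^-})|\omega_{e^-}|+|\kappa_e|\,|b(w_v)-b(w_{e^-})|\Bigr).\label{mix}
\end{gather}
Here $w_v$, $j_e$ and $q_e=j_ed(w_{e^-})$ belong to the zero from Lemma~\ref{lem:net}.

\emph{Step 3: the limit $\eta\to0$.} Suppose that such numbers exist for a sequence $\eta\to0$. Consider $|\kappa_e|$ on the edges of length $\eta$, together with $|\omega_{v_0}|$ and $R_i=|\omega_{v_i}|/\eta$, $1\le i\le n$, in all stages. By \eqref{ohm} these do not all vanish, and we normalize their maximum to be $1$. The right-hand side of \eqref{ohm} is then bounded. The edges of length $\eta$ give $P_v=O(\eta)$, so every $\kappa_e$ is bounded. We pass to limits along a subsequence and keep the notation. By \eqref{ohm}, $\kappa=0$ on the injectors, and $|\kappa|\le B_i|d'(\bar w_i)|R_i$ on the producer of $v_i$ for $1\le i\le n$.

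Take a stage in which $\omega_{v_0}=0$, such as the first. Then $\kappa_{e_0}=0$ by \eqref{ohm}. At $v_1$, \eqref{mix} gives $2R_1\le R_2$, and conservation gives $|\kappa_{e_1}|\le|d'(\alpha)|R_2$. At $v_2$ the same two relations give, with $i=2$,
\begin{equation}
\label{step}
|\kappa_{e_i}|\le A_i|d'(\bar w_i)|R_i,\qquad
A_i\,(d\,b')(\bar w_i)\,R_i\le\iota_i\,\bigl(b(\beta)-b(\alpha)\bigr)|\kappa_{e_i}| .
\end{equation}
Here $\iota_i=1$ if $e_i$ points backward and $\iota_i=0$ otherwise. For $i\ge2$ backward edges occur only in case (ii). By the inequality assumed in that case, \eqref{step} always forces $R_i=\kappa_{e_i}=0$. Hence $R_2$, $\kappa_{e_2}$, $R_1$ and $\kappa_{e_1}$ vanish.

If $i\ge3$ and $\kappa_{e_{i-1}}=0$, then conservation and \eqref{mix} at $v_i$ give \eqref{step} again. By induction $R_i=\kappa_{e_i}=0$ up to $i=n$. Now \eqref{mix} gives $\omega_{v_0}=0$ in the next stage, and we continue around the cycle. Finally, conservation gives $\kappa=0$ on the producer of each $v_0$. This contradicts the normalization.
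\end{proof}

\subsection{The Spectrum}

\begin{proof}[Proof of Theorem~\ref{thm:stab}]
Fix one of the $2^{m-1}$ words with $\sigma<0$. Choose $\eta$ and $\lambda$ so that $\sigma_\lambda<0$ and Lemma~\ref{lem:open} applies. We show that $U_L=(w_L,p_L)$ is exponentially stable for large $L$. Write $w_L=\varphi(u_L)$.

\emph{Step 1: reduction to eigenvalues.} In this step we use Euclidean coordinates. By the $L^4$ theory for equations with continuous coefficients, the pressure $p[u]\in W^1_4(\Omega)$ depends smoothly on $u\in C(\overline\Omega)$. Thus \eqref{E} reads
\[
\partial_tu=\Delta w+d\,b'\,\nabla w\cdot\nabla p[u],\qquad w=\varphi(u),
\]
and the right-hand side is smooth from a neighbourhood of $u_L$ in $u_L+\mathcal D$ to $L^4(\Omega)$. Its derivative is $\varphi'(u_L)\Delta$ plus an operator bounded from $W^1_4$ to $L^4$. So it is sectorial with domain $\mathcal D$ and has compact resolvent. By Lemma~\ref{lunardi}, it suffices to exclude eigenvalues with $\re\zeta\ge0$.

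Suppose that there are such eigenvalues $\zeta_L$ for a sequence $L\to\infty$. Let $\omega_L\ne0$ and $P_L$ be the corresponding variations of $w$ and $p$, and let $\nu_L$ be Euclidean area divided by $\varphi'(u_L)$. Put
\[
\mathbf q_L=-d\nabla p_L,\qquad \boldsymbol\kappa_L=-(d\nabla P_L+d'\omega_L\nabla p_L).
\]
Then, for all $\psi\in V$,
\begin{gather}
\int\boldsymbol\kappa_L\cdot\nabla\psi=0,\label{ev1}\\
\int(\nabla\omega_L-b'\omega_L\mathbf q_L-b\,\boldsymbol\kappa_L)\cdot\nabla\psi+\zeta_L\int\omega_L\psi\,d\nu_L=0 .\label{ev2}
\end{gather}
By conformal invariance these identities keep their form in the metric of $\Sigma$, to which we now return.

\emph{Step 2: compactness.} Normalize $\|\omega_L\|_2^2=L$. Test \eqref{ev1} with $\overline{P_L}$ and \eqref{ev2} with $\overline{\omega_L}$. Using $|\nabla U_L|\le C/L$ and $\re\zeta_L\ge0$, we get successively
\begin{equation}
\label{bounds}
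L\|\nabla P_L\|_2^2\le C,\qquad L\|\nabla\omega_L\|_2^2\le C,\qquad
L|\zeta_L|\int|\omega_L|^2d\nu_L\le C .
\end{equation}
Along a subsequence, $\langle\omega_L\rangle$ and $\langle P_L\rangle$ converge uniformly and weakly in $H^1$ on each edge. By the trace and Poincar\'e inequalities on junctions, the limits $\omega$ and $P$ belong to $H^1_0(\mathcal G)$. Likewise
\begin{equation}
\label{cells}
\sup_{\text{cells}}\|\omega_L-\widetilde\omega\|_{L^2(\text{cell})}\to0 .
\end{equation}
Hence $2\pi\int_{\mathcal G}|\omega|^2=1$, and $\langle|\omega_L|\rangle\to|\omega|$ weakly in $H^1$ on each edge.

Multiply \eqref{ev1} by $L$ and use test functions $\widetilde\psi$, with $\psi\in H^1_0(\mathcal G)$ Lipschitz. By \eqref{conv} and \eqref{cells} we can pass to the limit. So the function $\kappa$ of Lemma~\ref{lem:open} is constant on edges and conserved at nodes.

Let $\varrho$ denote the distance in $\Sigma$ to the junction of $v_*$. The density of $\nu_L$ is at least $c$ on that junction and at most $C(1+\varrho)^{-4}$ everywhere. This follows from \eqref{phi}, since the density decays exponentially along the tubes of the wells. Together with \eqref{cells}, it gives
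\begin{equation}
\label{mass}
c\le\nu_L(\Sigma)\le C,\qquad \int|\omega_L-\omega(v_*)|^2d\nu_L\to0 .
\end{equation}
In the same way $\int|\widetilde\psi-\psi(v_*)|^2d\nu_L\to0$ for every continuous $\psi$. Passing to a further subsequence, we may assume that $L\zeta_L\nu_L(\Sigma)/2\pi$ either converges or tends to infinity.

\emph{Step 3: slow eigenvalues.} Suppose that it converges to $\zeta_0$, so that $\re\zeta_0\ge0$. The limit of \eqref{ev2} is
\[
\int_{\mathcal G}(\dot\omega+g'\omega\dot p+g\dot P)\,\dot\psi+\zeta_0\,\omega(v_*)\psi(v_*)=0 .
\]
Thus $(\omega,P)$ solves the linearized equations on the edges, with net inflow $\zeta_0\omega(v_*)\mathbf e$. Lemma~\ref{lem:cap}(b) gives $(1-\sigma_\lambda\zeta_0/\lambda)\,\omega(v_*)=0$. The first factor has real part at least $1$, so $\omega(v_*)=0$. The same lemma then gives $\omega=0$, a contradiction.

\emph{Step 4: fast eigenvalues.} Suppose that $L|\zeta_L|\to\infty$. Then $\omega(v_*)=0$ by \eqref{bounds} and \eqref{mass}. We verify \eqref{kato}.

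Let $\boldsymbol\kappa^0$ be the axial vector field with component $\lambda\kappa/L$ on the tubes, extended by zero to the junctions. By \eqref{conv} and \eqref{cells},
\[
L\,\|\boldsymbol\kappa_L-\boldsymbol\kappa^0+d\nabla(P_L-\widetilde P)\|_2^2\to0 .
\]
Also $L\int\boldsymbol\kappa^0\cdot\nabla\overline{(P_L-\widetilde P)}\to0$, by the weak convergence of $\langle P_L\rangle$. Testing \eqref{ev1} with $\overline{P_L-\widetilde P}$ therefore gives $L\|\nabla(P_L-\widetilde P)\|_2^2\to0$. Hence
\begin{equation}
\label{strong}
L\|\boldsymbol\kappa_L-\boldsymbol\kappa^0\|_2^2\to0 .
\end{equation}

By \eqref{ev1}, the term $-\int b\,\boldsymbol\kappa_L\cdot\nabla\psi$ in \eqref{ev2} equals $\int\psi\,b'\boldsymbol\kappa_L\cdot\nabla w_L$. Let $\psi\in H^1_0(\mathcal G)$ be nonnegative and Lipschitz. Following \cite{Ka}, test \eqref{ev2} with $\widetilde\psi\,\overline{\omega_L}/\rho_\delta$, where $\rho_\delta=(|\omega_L|^2+\delta^2)^{1/2}$, and take real parts. The term with $\zeta_L$ is nonnegative, and
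\[
\re\Bigl(\nabla\omega_L\cdot\nabla\frac{\overline{\omega_L}}{\rho_\delta}\Bigr)\ge0,\qquad
\re\Bigl(\omega_L\nabla\frac{\overline{\omega_L}}{\rho_\delta}\Bigr)=\frac{\delta^2}{\rho_\delta^2}\nabla\rho_\delta\to0\ \text{ in }L^1
\]
as $\delta\to0$. We obtain
\[
\int\bigl(\nabla|\omega_L|-b'|\omega_L|\mathbf q_L\bigr)\cdot\nabla\widetilde\psi
\le\int|\boldsymbol\kappa_L|\,b'|\nabla w_L|\,\widetilde\psi .
\]
Multiply by $L/(2\pi\lambda)$ and let $L\to\infty$, using \eqref{conv}, \eqref{cells} and \eqref{strong}. This gives \eqref{kato} for Lipschitz $\psi$, and then for all admissible $\psi$ by density. Lemma~\ref{lem:open} yields $\omega=0$, again a contradiction.

Since there are finitely many words, one choice of $\eta$, $\lambda$ and $L$ serves for all of them.
\end{proof}

\section{Conclusion}
\label{sec:5}

Under (H1) and (H2), the steady dead oil problem has at most one solution for every reservoir and all data exactly when the mobility curve is straight. For every other law, a homogeneous reservoir with constant well data can have exponentially many stable regimes, although the constitutive laws contain no hysteresis. For the Corey laws \eqref{corey}, eight wells give two steady states and sixteen wells give two stable ones. The long-term production is thus not, in general, a function of the sites and operating data of the wells. A steady optimal control problem has to select the state as well as the control.

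Our construction needs an impermeable inclusion for the ring to go around, and wells of very different sizes. It does not decide uniqueness for simply connected planar reservoirs, or for nonconstant Dirichlet data on the whole boundary. We also do not know the least number of wells that produces multiplicity.

\end{document}
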